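# Optimal Blanket Times for Reversible MCMC with a Budget of Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how soon $k$ resets can bring the empirical measure of a finite irreducible reversible Markov chain within a fixed relative error of its stationary distribution $\pi$ at every state. Up to constant factors in the time and in $k$, the answer is $\Gamma_k^2+1/\pi_{\min}$. Here $\Gamma_k$ is the majorizing measure functional of the square root of the commute time, taken over measures of total mass $k$. The lower bound holds for every reset rule. The matching rule knows the chain and may overrule a move after seeing it. A memoryless rule loses at most a factor $O(\log 2k)$ in time and in resets, whereas predetermined reset instants can cost a polynomial factor in time.

**Keywords:** Markov Chain Monte Carlo · Resets · Blanket time · Majorizing measures · Effective resistance · Lower bounds

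## 1 Introduction

We determine, for every finite irreducible reversible chain, how much a given number of resets can shorten the wait until all visit frequencies are correct to within a fixed relative error. The question comes from Borkar and Chaudhuri [3]. They prove that resets of vanishing density preserve the limit of the empirical measure, and they observe large speed-ups on clustered graphs. Their concentration bound charges an error term for the resets, and they leave open how large the benefit can be.

Section 2 states a lower bound for all reset rules and a matching upper bound. Section 3 evaluates these for network sampling. Section 4 describes the matching rule, and Section 5 treats two restricted kinds of rule. Section 6 lists open questions. The main proofs are in the Appendix.

Without resets, the time in question is the strong blanket time of Winkler and Zuckerman [20]. Following Kahn, Kim, Lovász and Vu [12], Ding, Lee and Peres [7] identified its order through majorizing measures. Restarts from the stationary distribution appear in work on multiple random walks [1]. Rivera, Sauerwald and Sylvester [17] give general bounds on the corresponding cover time and find its order on several graph families. Hermon and Sousi [10] show that $k$ stationary walks cover in $O(\lceil t_{\rm cov}/k\rceil)$ rounds, which is sharp for $k\le t_{\rm cov}/t_{\rm rel}$. Optimal restarts for hitting one target are studied in [9,11], cover times under random resetting in [14], and occasional steering of a walk in [5].

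The present results add the following.

- The lower bound allows the instants and destinations of the resets to depend on the whole trajectory.
- It is matched for each chain and each budget, so it extends the characterization in [7] to a trade-off between steps and resets. We know of no earlier such characterization.
- The predetermined reset instants used in [3] can be polynomially worse than state-dependent ones with the same budget.

There are also restrictions. We assume reversibility. Our error criterion concerns all nonnegative functions at once, and one particular average may be estimated much sooner. The matching rule uses full knowledge of the chain, so it marks the limit of what resets can do and is not meant as a practical sampler.

## 2 A Trade-off Between Steps and Resets

Let $P=[[p(y|x)]]$ be irreducible and reversible on $S$, with $|S|=s\ge2$, stationary distribution $\pi$ and $\pi_{\min}=\min_x\pi(x)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

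A *reset rule* chooses $X_1$ and then proceeds as follows. Given the past, a proposal $Y_{m+1}$ is drawn from $p(\cdot|X_m)$. The rule chooses $X_{m+1}\in S$ using $P$, the past, $Y_{m+1}$ and independent randomness. A *reset* occurs if $X_{m+1}\ne Y_{m+1}$. Let $\eta(n)$ count the resets up to time $n$, and put
$$
\nu_n(x)=\frac1n\sum_{m=1}^n I\{X_m=x\},\qquad
\operatorname{err}(n)=\max_x\left|\frac{\nu_n(x)}{\pi(x)}-1\right|.
$$
Thus $\operatorname{err}(n)$ is the largest relative error of the running average over nonzero functions $g\ge0$. All the reset mechanisms of [3] are rules in this sense.

Let $d(x,y)$ be the square root of the expected commute time between $x$ and $y$ under $P$. This is a metric, with closed balls $B(x,r)$. Write $\Phi(v)=\sqrt{\log_+(1/v)}$, where $\log_+=\max(\log,0)$. For $k\ge1$ define
$$
\Gamma_k=\min_{\mu\ge0,\ \mu(S)=k}\ \max_{x\in S}\int_0^\infty\Phi\big(\mu(B(x,r))\big)\,dr. \tag{1}
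$$
This is nonincreasing in $k$ and vanishes for $k\ge s$. For $k=1$ it is the Fernique–Talagrand functional [18], and $\Gamma_1^2$ has the order of the cover time $t_{\rm cov}$ [7]. Related truncations of the chaining functional appear in [8].

The next two theorems are proved in the Appendix. In both, $k\ge1$ is an integer.

**Theorem 1.** *Suppose that under some reset rule, with probability at least $1/2$, there is a time $m\le n$ such that*
$$
\eta(m)<k\qquad\text{and}\qquad 0<\nu_m(x)\le2\pi(x)\quad\text{for all }x\in S. \tag{2}
$$
*Then $n\ge c\,(\Gamma_{Ck}^2+1/\pi_{\min})$.*

**Theorem 2.** *For every $\delta\in(0,1)$ there is a reset rule that halts at a random time $\tau$ such that, surely,*
$$
\operatorname{err}(\tau)\le\delta,\qquad
\tau\le C\left(\frac{\Gamma_k^2}{\delta^2}+\frac1{\delta\pi_{\min}}\right),
$$
*and such that $E[\eta(\tau)]\le Ck/\delta^2$.*

Let $T_\delta(k)$ be the least $n$ for which some rule has probability at least $1/2$ of achieving $\operatorname{err}(m)\le\delta$ and $\eta(m)\le k$ at some $m\le n$. Markov's inequality gives the following.

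**Corollary 1.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that*
$$
T_\delta(k)\ge c\left(\Gamma_{Ck}^2+\frac1{\pi_{\min}}\right),\qquad
T_\delta(C_\delta k)\le C_\delta\left(\Gamma_k^2+\frac1{\pi_{\min}}\right).
$$

To interpret this, think of each reset as buying one unit of mass in (1). A unit placed on a cluster removes the cost of reaching that cluster. Mass spread thinly over many states pays for repairing the few whose counts go wrong by chance.

The formula also gives a simple condition under which resets cannot help. Let $D$ be the diameter of $(S,d)$. Dividing $\mu$ by $k$ shows that
$$
\Gamma_1\le\Gamma_k+D\sqrt{\log k}. \tag{3}
$$
Hence $T_\delta(k)\ge c\,t_{\rm cov}$ whenever $\log(Ck)\le c\,t_{\rm cov}/D^2$.

## 3 Applications to Network Sampling

The Metropolis–Hastings chain used in [3] is reversible with uniform $\pi$, so Theorem 1 applies to it for any schedule and any clustering. The theorem also covers respondent-driven sampling. If that reweighted estimator has relative error at most $1/3$ for every $g\ge0$, then the ratios $\nu_m(x)/\pi(x)$ for the underlying walk lie within a factor $2$ of each other. This gives the second condition in (2).

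**Clustered chains.** Split $S$ into $b$ equal clusters, $2\le b\le s/2$. With probability $1-\epsilon$ move to a uniform state of the current cluster, and otherwise to a uniform state of $S$. The nontrivial eigenvalues are $0$ and $1-\epsilon$. The spectral formula for commute times gives $d^2=2s$ within a cluster and $d^2=2(s-b)+2b/\epsilon$ across clusters.

The uniform measure is optimal in (1), because any $\mu$ has a cluster of mass at most $k/b$ containing a point of mass at most $k/s$. For $0<\epsilon\le b/(2s)$ we get
$$
\Gamma_k^2\asymp s\log_+\frac sk+\frac b\epsilon\log_+\frac bk .
$$
Thus, for fixed $\delta$, with at most $cb$ resets every rule needs at least order $b/\epsilon$ steps. With $C_\delta b$ resets, $O_\delta(s\log s)$ steps suffice however small $\epsilon$ is.

**Other graphs.** For a transitive chain put $J_k=\int_0^\infty\Phi(k|B(x,r)|/s)\,dr$. Then
$$
\tfrac12J_{2k}\le\Gamma_k\le J_k .
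$$
The upper bound uses the uniform measure. For the lower bound, at each $r$ at least half the points satisfy $\mu(B(x,r))\le2k|B(x,r)|/s$, and we average over $x$. For any chain whose nonzero distances are all of order $D$, we have directly $\Gamma_k^2\asymp D^2\log_+(s/k)$.

Standard commute time estimates now give the following orders for $1\le k\le s/4$, where $|x-y|$ is the graph distance.

| Chain | $d(x,y)^2$ for $x\ne y$ | $\Gamma_k^2$ |
|---|---|---|
| Regular expander, hypercube, torus of fixed dimension $\ge3$ | $s$ | $s\log(s/k)$ |
| Two-dimensional torus | $s\log(1+\lvert x-y\rvert)$ | $s\log^2(s/k)$ |
| Cycle | $s\lvert x-y\rvert$ | $s^2/k$ |
| Metropolis–Hastings on a star | $s^2$ | $s^2\log(s/k)$ |

On the cycle the best speed-up is linear in the budget, up to $k$ of order $s$. In the other rows, even $s^{0.99}$ resets gain only a constant factor.

## 4 The Matching Rule

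The rule monitors the increments in a chaining argument and freezes any increment that grows too large. Freezing constraints as they become tight is an idea of Lovett and Meka [15]. For chaining viewed as a tree with failure probabilities on its edges, see [4].

**Links.** Let $\mu$ attain (1). For a large absolute constant $C_0$ set
$$
r_0=\Gamma_k+\sqrt{\delta/\pi_{\min}},\qquad t=C_0r_0^2/\delta^2,\qquad r_j=4^{-j}r_0 .
$$
Choose $J\ge1$ with $2r_J$ smaller than every nonzero distance. Call a set *$r$-separated* if its pairwise distances exceed $r$. Take nested maximal $r_j$-separated sets $M_0\subset\dots\subset M_J=S$, and let $\phi_j(x)$ be a point of $M_j$ nearest to $x$.

Build $N_j$ by scanning $S$ in decreasing order of $\mu(B(\cdot,r_j))$ and keeping each point that is more than $2r_j$ from those already kept. Every $x$ then has a point $\sigma_j(x)\in N_j$ within distance $2r_j$ such that
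$$
\mu(B(\sigma_j(x),r_j))\ge\mu(B(x,r_j)),\qquad\text{and}\qquad
\sum_{a\in N_j}\mu(B(a,r_j))\le k. \tag{4}
$$

For $x\in S$ put $x_J=x$ and $x_j=\sigma_j(x_{j+1})$. For each $1\le j\le J$ and each $a\in\{x_j:x\in S\}$, create one *link* of level $j$,
$$
e=\big(\phi_j(a),\ \phi_{j-1}(\sigma_{j-1}(a))\big).
$$
Its endpoints lie in $M_j$ and are at most $13r_j$ apart. Set
$$
R_e=(13r_j)^2,\qquad
w_e=6\sqrt{tR_e\big(\Phi(\mu(B(a,r_j)))^2+4j\big)}. \tag{5}
$$
The links created from $x_1,\dots,x_J$ form a path from $A_0:=\phi_0(N_0)$ to $x$.

**The algorithm.** For nonempty $A\subset S$, let $H_A(x,a)$ be the probability that the $P$-chain from $x$ first meets $A$ at $a$, time zero included. It is zero for $a\notin A$. Let $G_A(z,x)$ be the expected number of visits to $x$ before meeting $A$, starting from $z$, divided by $\pi(x)$.

The rule maintains a set $A$, a candidate state $z$ and two functions $\ell,u$ on $S$. The function $\ell$ holds the normalized visit counts, and $u$ is a forecast of them. Put $\zeta=\ell-u$. A link $e=(x,y)$ is permanently *flagged* as soon as $|\zeta(x)-\zeta(y)|\ge w_e$.

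**Algorithm 1.** Start with $A=A_0$, $\ell=u=0$ and any $z\in A_0$. Repeat these steps.

1. If $z\notin A$ and $z$ is an endpoint of a flagged link, set $u\leftarrow u-G_A(z,\cdot)$ and then add $z$ to $A$.
2. If $z\in A$, add the endpoints of all flagged links to $A$.
3. If $z\in A$ and $u(z)\ge t$, replace $z$ by any $a\in A$ with $u(a)<t$. This is a reset. If there is no such $a$, halt.
4. Record $z$ as the next state $X_m$. Increase $\ell(z)$ by $1/\pi(z)$ and $u$ by $H_A(\cdot,z)/\pi(z)$. Draw the next candidate from $p(\cdot|z)$.

## 5 Variants in the Reset Rule

### 5.1 Memoryless Resets

Algorithm 1 uses the history and sees a proposal before overruling it. Both features can be dropped at logarithmic cost. The resulting rule resembles the resets to prominent nodes in [3, Sect. 5.1]. It preserves reversibility by adding conductances, as in [2,10,17].

**Theorem 3.** *Let $k\ge1$, $\delta\in(0,1)$ and $\rho=\Gamma_k+\sqrt{3/(\delta\pi_{\min})}$. Let $A$ be a maximal $2\rho$-separated set. From each $a\in A$, with probability $1/(1+\rho^2\pi(a))$, jump to a uniform point of $A$. Otherwise follow $P$. The first time $\tau$ with $\operatorname{err}(\tau)\le\delta$ satisfies*
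$$
E[\tau]\le C_\delta\left(\Gamma_k^2+\frac1{\pi_{\min}}\right)\log 2k,\qquad
E[\eta(\tau)]\le C_\delta\,k\log 2k .
$$

### 5.2 Predetermined Reset Instants

Fixing the instants in advance can cost much more.

**Theorem 4.** *For each even $h\ge2$ there is an irreducible symmetric chain on $s=h^4$ states with the following properties.*

*(a) Some rule reaches error at most $1/2$ in $O(s\log s)$ steps with $O(\sqrt s)$ expected resets.*

*(b) Suppose a rule resets only at predetermined instants, at most $s^{3/4}/2$ of which lie in $[1,s]$. Whatever its destinations, with probability at least $1-e^{-h/16}$ it has $\operatorname{err}(m)\ge1$ for all $m\le s^{5/4}/4$.*

## 6 Conclusions and Future Work

For reversible chains and fixed uniform relative error, the value of $k$ resets is found by raising the mass of the majorizing measure from $1$ to $k$. We have not determined the optimal dependence on $\delta$, or whether the constant factor in the budget can be removed. It also remains open whether a rule that does not know $P$ can attain Theorem 1, and which functional governs predetermined instants.

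## A Appendix

We use the following standard facts about networks [16]. The conductances $Q(x,y)=\pi(x)p(y|x)$ have effective resistances $d^2$. With $\mathcal E(f)=\frac12\sum_{x,y}Q(x,y)(f(x)-f(y))^2$,
$$
(f(x)-f(y))^2\le d(x,y)^2\,\mathcal E(f). \tag{6}
$$
For $x\ne y$, equality holds for a $[0,1]$-valued $f$ with $f(x)=1$ and $f(y)=0$.

The chain watched on $A$ has a kernel $p_A$, symmetric conductances $Q_A(a,b)=\pi(a)p_A(b|a)$, and the same effective resistances. The escape conductance
$$
\kappa_A(a)=\sum_{b\in A\setminus\{a\}}Q_A(a,b)=\mathcal E(H_A(\cdot,a))
$$
is at most $\pi(a)$ and is nondecreasing in $A$. By Kirchhoff's theorem, the weighted random spanning tree $\mathcal T$ of this network contains $\{a,b\}$ with probability $Q_A(a,b)d(a,b)^2$. Hence
$$
\sum_{a\in A}\kappa_A(a)=2\,E\sum_{\{a,b\}\in\mathcal T}d(a,b)^{-2}. \tag{7}
$$
In particular, if $A$ is $r$-separated, at least half its points have $\kappa_A(a)\le4/r^2$.

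For a finite metric space $(V,d)$, let $\gamma(V,d)$ denote (1) with $k=1$. It is equivalent to Talagrand's $\gamma_2$ up to absolute constants [18,19]. Moving mass to nearest points gives $\gamma(V',d)\le2\gamma(V,d)$ for $V'\subset V$.

We also use the following result [7, Theorem 1.9]. *For a connected network on $V$ with total conductance $\mathcal C$, and for $\beta\in(0,1)$,*
$$
t_{\rm cov}\asymp\mathcal C\,\gamma\big(V,\sqrt{R_{\rm eff}}\big)^2\asymp_\beta t_{\rm bl}(\beta). \tag{8}
$$
Here $t_{\rm bl}(\beta)$ is the expected first time at which the visit counts, divided by the stationary probabilities, all have ratios at least $\beta$. Both expected times are maximized over the initial state.

### Proof of Theorem 1

On the event (2), each state $x$ is visited at least once and at most $m_x:=\lfloor2n\pi(x)\rfloor$ times by time $m$. Therefore $\pi_{\min}\ge1/(2n)$. It remains to prove $\Gamma_{Ck}\le C\sqrt n$. The next two lemmas assume the hypothesis of the theorem.

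**Lemma 1.** *For every nonempty $A\subset S$,*
$$
\sum_{a\in A}e^{-9n\kappa_A(a)}\le40k .
$$
*Consequently, an $r$-separated set has at most $80k\,e^{36n/r^2}$ points.*

*Proof.* Give each $a\in A$ an independent sequence of independent $P$-excursions from $a$ until the next visit to $A$. At each visit to $a$, use the next excursion to supply proposals until it ends or a reset occurs. After the start or a reset, use fresh randomness until the process is in $A$. This realizes the process with the correct law.

Call $U\subset A$ *isolated* if, for every $b\in A\setminus U$, none of the first $m_b$ excursions from $b$ ends in $U$. On (2), the first visit to an isolated set is either the first visit to $A$, or there has been a reset since the previous visit to $A$. So on (2) there are at most $k$ disjoint nonempty isolated sets.

We now find disjoint sets with a good chance of being isolated. Write $\kappa=\kappa_A$ and $\partial U=Q_A(U,A\setminus U)$. Starting from $U=\{a\}$, repeatedly add a point $b\notin U$ with $p_A(U|b)>3/4$. The final set $U_a$ is the smallest set containing $a$ to which no point can be added. In particular, $b\in U_a$ implies $U_b\subset U_a$. Adding $b$ lowers $\partial U$ by at least $\pi(b)/2$, so
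$$
\partial U_a\le\kappa(a),\qquad \pi(U_a\setminus\{a\})\le2\kappa(a),\qquad |U_a|\le1+4n\kappa(a). \tag{9}
$$

Any two of these sets are nested or disjoint. Indeed, suppose they meet, and let $z$ be the first point in the construction of $U_a$ that lies in $U_b$. If $z\notin\{a,b\}$, then $p_A(\cdot|z)$ gives mass above $3/4$ both to $U_b$ and to the earlier points of $U_a$. These sets are disjoint, a contradiction. Hence $a\in U_b$ or $b\in U_a$.

The minimal sets among the $U_a$ therefore form a disjoint family $\mathcal U$. Fix $U=U_z\in\mathcal U$. If $U\subset U_a$, then (9) and $\kappa(z)\le\pi(z)$ give $\partial U\le\kappa(z)\le2\kappa(a)$. List all such $a$ so that $U_{a_1}\subset U_{a_2}\subset\cdots$. Then $|U_{a_i}|\ge i$, so $n\kappa(a_i)\ge(i-1)/4$. Since $\sum_{i\ge1}e^{-(i-1)/4}<5$,
$$
\sum_{a\in A}e^{-9n\kappa(a)}\le5\sum_{U\in\mathcal U}e^{-4n\partial U}.
$$
As $1-v\ge e^{-2v}$ on $[0,3/4]$, each $U\in\mathcal U$ satisfies
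$$
\Pr(U\text{ is isolated})=\prod_{b\in A\setminus U}(1-p_A(U|b))^{m_b}\ge e^{-4n\partial U}.
$$

These events are pairwise nonpositively correlated, because $1-v-v'\le(1-v)(1-v')$. So the number of isolated members of $\mathcal U$ has variance at most its mean $\lambda$. If $\lambda>8k$, Chebyshev's inequality shows that this number is at most $k$ with probability at most $4/\lambda<1/2$. That contradicts the hypothesis. Thus $\lambda\le8k$, which proves the first claim. The second follows from (7). □

Call a ball *heavy* if $\gamma(B(x,r),d)>C_1\sqrt n$, where $C_1$ is a large absolute constant. The next proof uses disjointly supported cut-off functions, as in higher-order Cheeger inequalities [13], and the stacks of Diaconis and Fulton [6].

**Lemma 2.** *If $A$ is $8r$-separated and $B(a,r)$ is heavy for every $a\in A$, then $|A|\le1604k$.*

*Proof.* Assume $|A|\ge2$. By (7), at least half the points $a\in A$ have $\kappa_A(a)\le1/(16r^2)$. For each of them put
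$$
U=\{x:H_A(x,a)>1/2\},\qquad \psi=\min\{1,(4H_A(\cdot,a)-2)_+\}.
$$
These sets $U$ are disjoint proper subsets of $S$. By (6), $H_A(\cdot,a)\ge3/4$ on $B(a,r)$. So $\psi=1$ on that ball, $\psi=0$ outside $U$, and $\mathcal E(\psi)\le1/r^2$.

Merge $S\setminus U$ into one vertex $o$ and delete loops. Let $d'$ be the square root of effective resistance in this network. For distinct $x,y\in B(a,r)$, take the extremal $f$ in (6). Then $f\psi$ vanishes outside $U$, equals $1$ at $x$ and $0$ at $y$, and
$$
\sqrt{\mathcal E(f\psi)}\le\sqrt{\mathcal E(f)}+\sqrt{\mathcal E(\psi)}\le\frac1{d(x,y)}+\frac1r\le\frac3{d(x,y)} .
$$
Hence $d'\ge d/3$ on the ball, and
$$
\gamma(U\cup\{o\},d')\ge C_1\sqrt n/6. \tag{10}
$$

Now give each state $y$ an independent stack of independent cards with law $p(\cdot|y)$. The $i$th visit to $y$ uses the $i$th card as its proposal. Take independent Poisson variables $L_y$ with means $20n\pi(y)$.

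For each $U$ define a comparison experiment. For every card among the first $L_y$ at a state $y\notin U$ that points into $U$, release a walker at its destination. Move the walkers one after another, using successive cards at the states of $U$, until each leaves $U$.

In the merged network these walkers are independent excursions from $o$. Their number is Poisson with mean $20n\,Q(S\setminus U,U)$, so their expected total length is $20n\mathcal C$. Suppose they cover $U$ with probability at least $1/10$. Repeating the experiment independently and using Wald's identity, the expected time to cover the network from $o$ and return is at most $200n\mathcal C$. This also bounds the expected time to hit $o$ from any vertex, so $t_{\rm cov}\le400n\mathcal C$. For large $C_1$ this contradicts (8) and (10).

Each experiment thus covers its set with probability below $1/10$. By Markov's inequality, with probability at least $4/5$, at least half the experiments fail to cover.

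Call a card at $y$ *extra* if its index lies in $(L_y,m_y]$. By Lemma 1 with $A=S$, the expected number of extra cards is at most
$$
\sum_yE\,e^{m_y-L_y}\le\sum_ye^{-9n\pi(y)}\le40k .
$$
With probability at least $9/10$ there are at most $400k$ of them. So there is an outcome on which this bound holds, (2) holds, and at least $|A|/4$ experiments fail to cover. Fix such an outcome and its time $m$.

Suppose that a set $U$ contains neither $X_1$, nor the destination of a reset up to time $m$, nor the destination of an extra card. Let $v(x)$ be the number of visits to $x\in U$ in its experiment. The experiment uses exactly the first $v(x)$ cards at $x$. Exactly $v(x)$ of all the cards it uses, including the releasing cards, point to $x$.

We claim that $X_1,\dots,X_m$ visits each $x\in U$ at most $v(x)$ times. At a first violation, there would have been $v(x)+1$ arrivals at $x$ through distinct cards, all of them used by the experiment. That is impossible. Since the trajectory covers $U$, so does the experiment.

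Every set whose experiment fails therefore contains $X_1$, a reset destination, or the destination of an extra card. The sets are disjoint, so $|A|/4\le k+400k$. □

We now construct the measure. In this proof only, let $r_j=2^{-j}\sqrt n$ for $j\ge0$. Choose

- a maximal $r_0$-separated set $F\subset S$;
- a maximal $8r_j$-separated set $Z_j$ among the centers of heavy balls of radius $r_j$;
- a maximal $r_j$-separated set $V_j$ among the centers of non-heavy balls of radius $r_j$.

For $y\in V_j$, let $\mu_{j,y}$ be a probability measure attaining $\gamma(B(y,r_j),d)$. With $\mathbf 1_y$ denoting the unit mass at $y$, put
$$
\mu=\sum_{y\in F}\mathbf 1_y+\sum_{j\ge0}2^{-j}\sum_{y\in Z_j}\mathbf 1_y+\sum_{j\ge0}e^{-37\cdot4^j}\sum_{y\in V_j}\mu_{j,y}.
$$
The lemmas give $|F|\le Ck$, $|Z_j|\le Ck$ and $|V_j|\le80k\,e^{36\cdot4^j}$. So $\mu(S)\le Ck$.

Fix $x$, and let $j$ be the first index for which $B(x,r_j)$ is not heavy. It exists because singletons are not heavy. Some $y\in V_j$ has $x\in B(y,r_j)$, and therefore
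$$
\int_0^{16r_j}\Phi(\mu(B(x,r)))\,dr\le16r_j\sqrt{37\cdot4^j}+C_1\sqrt n\le C\sqrt n .
$$
For $1\le i<j$, the point $x$ is within $8r_i$ of $Z_i$. So the integral over $[8r_i,16r_i]$ is at most $8r_i\sqrt i$, and these terms sum to at most $C\sqrt n$. The integrand vanishes for $r\ge r_0$ because of $F$. These ranges cover $[0,\infty)$, so $\Gamma_{Ck}\le C\sqrt n$. □

### Proof of Theorem 2

We use the notation of Section 4.

*The thresholds are small.* For $j<J$ we have $d(x,x_{j+1})\le\sum_{i>j}2r_i\le2r_j/3$. Hence $B(x,r_{j+1})\subset B(x_{j+1},r_j)$, and (4) gives
$$
\mu(B(x_j,r_j))\ge\mu(B(x,r_{j+1})).
$$
This also holds for $j=J$. Comparison with the integrals over $[r_{j+2},r_{j+1}]$ shows that $\sum_jr_j\Phi(\mu(B(x_j,r_j)))\le\frac{16}3\Gamma_k$. Thus, for $C_0$ large, the path from $A_0$ to any $x$ satisfies
$$
\sum_e(w_e+2R_e)\le C\big(r_0\sqrt t+r_0^2\big)\le\delta t/6. \tag{11}
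$$
We also have $1/\pi_{\min}\le\delta t/6$ and $d(x,A_0)^2\le9r_0^2\le t$. Finally, $r_0\Phi(\mu(B(x,r_0)))\le\Gamma_k\le r_0$. So every ball of radius $r_0$ has mass at least $1/3$, and (4) gives $|A_0|\le3k$.

*Green function identities.* The function $G_A$ is symmetric and vanishes if either argument is in $A$. Reversibility and the Markov property give
$$
\big[(I-P)G_A(\cdot,x)\big](z)=\frac{I\{z=x\}-H_A(x,z)}{\pi(z)}, \tag{12}
$$
$$
G_{A\cup\{z\}}(x,y)=G_A(x,y)-\frac{G_A(x,z)G_A(z,y)}{G_A(z,z)}\qquad(z\notin A). \tag{13}
$$

Fix a link $e=(x,y)$ and put $f_A=G_A(\cdot,x)-G_A(\cdot,y)$. This function vanishes on $A$, is harmonic outside $A\cup\{x,y\}$, and satisfies $f_A(y)\le0\le f_A(x)$. Its range therefore lies in $[f_A(y),f_A(x)]$. By (12) and (6),
$$
\Delta_A:=f_A(x)-f_A(y)=\mathcal E(f_A)\le d(x,y)^2\le R_e .
$$
The same argument, for $z$ and its nearest point in $A_0$, gives $G_A(z,z)\le t$ whenever $A\supset A_0$. By (13), $\Delta_A$ is nonincreasing in $A$, and for $z\notin A\supset A_0$,
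$$
f_A(z)^2\le t\,\big(\Delta_A-\Delta_{A\cup\{z\}}\big). \tag{14}
$$

Write $\zeta_e=\zeta(x)-\zeta(y)$. When Step 1 applies, it adds $f_A(z)$ to $\zeta_e$. By (12), Step 4 adds $(f_A-Pf_A)(z)$, which vanishes unless $z\in A\cup\{x,y\}$. Each change has size at most $R_e$. No step changes $\zeta$ at a point already in $A$.

*Accuracy and running time.* When $e$ is flagged, $|\zeta_e|\le w_e+R_e$. If this happens in Step 1, then Step 2 freezes $\zeta_e$ at once. If it happens in Step 4, then $\zeta_e$ stays unchanged until a round in which $z\in A$ or Step 1 applies. In that round it changes at most once before Step 2 freezes it. So $|\zeta_e|\le w_e+2R_e$ at all times. Since $\zeta=0$ on $A_0$, (11) gives $|\zeta|\le\delta t/6$ everywhere.

The function $u$ is always harmonic outside the current set $A$. Step 1 cannot increase it. Step 4 changes its values on $A$ only when $z\in A$ and $u(z)<t$, and then only at $z$, by $1/\pi(z)$. The maximum principle gives $u\le t+1/\pi_{\min}$. Hence
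$$
\ell\le(1+\delta/3)t\le2t
$$
throughout. The number of recorded states equals $\sum_x\pi(x)\ell(x)$, so the rule halts at some $\tau\le2t$.

At that moment $u\ge t$ on $A$, and hence on $S$. So every $\ell(x)$, and also $\tau$, lies in $[(1-\delta/6)t,(1+\delta/3)t]$. Since $\nu_\tau(x)/\pi(x)=\ell(x)/\tau$, it follows that $\operatorname{err}(\tau)\le\delta$.

*Few links are flagged.* For $|\theta|R_e\le1/2$ consider
$$
W=e^{\theta\zeta_e}\big(1+\theta f_A(z)\big),
$$
which starts at $1$. Let $\chi(v)=v-\log(1+v)$. For $|v|\le1/2$ we have $0\le\chi(v)\le v^2$ and $|\chi'(v)|\le2|v|$.

Steps 2 and 3 leave $W$ unchanged, since whenever they act, $f_A(z)=0$ both before and after. When Step 1 applies, it multiplies $W$ by $\exp\chi(\theta f_A(z))$. By (14), these exponents sum to at most $\theta^2tR_e$ over the whole run.

In Step 4, including the new draw, the conditional mean of the new value of $W$ is the old value times
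$$
\exp\big[\chi(\theta f_A(z))-\chi(\theta Pf_A(z))\big].
$$
The exponent is nonpositive for $z\in A$ and zero for $z\notin A\cup\{x,y\}$. For $z\in\{x,y\}\setminus A$, it is at most $2\theta^2R_e/\pi(z)$ by (12). The positive parts thus sum to at most $2\theta^2R_e(\ell(x)+\ell(y))\le8\theta^2tR_e$.

Let $\Lambda$ be the running sum of the positive parts of all these exponents. Then $We^{-\Lambda}$ is a nonnegative supermartingale and $\Lambda\le9\theta^2tR_e$. Take $\theta=\pm w_e/(18tR_e)$, which is allowed by (11). If $e$ is flagged, then $W\ge e^{|\theta|w_e}/2$ at that moment for one of the two signs. The maximal inequality and (5) give
$$
\Pr(e\text{ is flagged})\le4\exp\left(-\frac{w_e^2}{36tR_e}\right)\le4e^{-4j}\mu(B(a,r_j)),
$$
where $e$ is the link of level $j$ created from $a$. By (4), the expected number of flagged links of level $j$ is at most $4ke^{-4j}$. The final set $A^*$ therefore satisfies
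$$
E|A^*|\le Ck,\qquad E|A^*\setminus M_j|\le Cke^{-4j}. \tag{15}
$$

*Counting the resets.* Consider a reset. Let $a$ be the last recorded state that belonged to $A$ when it was recorded. The set $A$ did not change between that recording and the present round. One of three cases holds.

1. Step 1 has just added the candidate to $A$. This happens at most $|A^*|$ times.
2. The candidate is $a$ itself and $u(a)\ge t$. Since $u$ never decreases on $A$, the state $a$ is never recorded again. This also happens at most $|A^*|$ times.
3. The excursion from $a$ returned to $A$ at another point. Given the past at its start, this has probability at most $\kappa_A(a)/\pi(a)$.

Each $a$ is recorded at most $2t\pi(a)$ times, and $\kappa_A\le\kappa_{A^*}$. Hence
$$
E[\eta(\tau)]\le2E|A^*|+2t\,E\sum_{a\in A^*}\kappa_{A^*}(a). \tag{16}
$$

Any tree on $A^*$ has at most $2|A^*\setminus M_j|$ edges of length at most $r_j/2$. Indeed, no such edge joins two points of $M_j$, each point outside $M_j$ has at most one such edge to $M_j$, and the edges within $A^*\setminus M_j$ form a forest. Grouping the edges in (7) by length gives
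$$
\sum_{a\in A^*}\kappa_{A^*}(a)\le\frac C{r_0^2}\Big(|A^*|+\sum_{j=0}^{J-1}16^j\,|A^*\setminus M_j|\Big).
$$
Since $16<e^4$, (15) and (16) yield $E[\eta(\tau)]\le Ckt/r_0^2\le Ck/\delta^2$. □

### Proof of Theorem 3

As above, a measure attaining (1) gives mass at least $1/3$ to every ball of radius $\rho$. So $|A|\le3k$. The modified chain is the random walk on the network obtained by adding $1/(\rho^2|A|)$ to $Q(a,b)$ for all $a,b\in A$, including $a=b$. Its vertex weights lie between $\pi$ and $(1+\delta/3)\pi$, so $\mathcal C\le2$.

Let $d'$ be the square root of its effective resistance. Rayleigh monotonicity gives $d'\le d$ on $S$ and $d'\le\sqrt2\rho$ on $A$. The $d'$-diameter is therefore at most $6\rho$. As in (3),
$$
\gamma(S,d')\le\Gamma_k+6\rho\sqrt{\log k}.
$$

Apply (8) with $\beta=1/(1+\delta/3)$. At the resulting blanket time, the ratios $\nu(x)/\pi(x)$ lie within a factor $(1+\delta/3)^2\le1+\delta$ of each other. Their $\pi$-average is $1$, so the error is at most $\delta$. Thus $E[\tau]\le C_\delta\rho^2\log2k$.

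By time $\tau$, each $a\in A$ has been visited at most $2\tau\pi(a)$ times. Each visit is followed by a reset with conditional probability at most $1/(\rho^2\pi(a))$. Hence $E[\eta(\tau)]\le2|A|E[\tau]/\rho^2\le C_\delta k\log2k$. □

### Proof of Theorem 4

Designate $h^2$ states as traps. For distinct $x,y$, set $p(y|x)=1/s$ if neither is a trap and $p(y|x)=1/(hs)$ otherwise. Put the remaining probability on the diagonal.

(a) The non-traps form a complete graph on at least $s/2$ vertices with conductances $1/s^2$. So $d^2\le4s$ among them. Place a unit mass on each trap and spread one more unit uniformly over the non-traps. This gives $\Gamma_{h^2+1}^2\le4s\log s$, and Theorem 2 applies.

(b) Split the first $s$ times into $h^3$ blocks of length $h$. At least half the blocks contain no permitted reset instant. A step from a non-trap enters a trap with probability $h^{-3}$, and a step from a trap leaves it with probability at most $1/h$.

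In such a block, given the past and the first state, the chain is at a trap within $h/2$ steps with probability at least $h^{-2}/4$. It then stays for $h/2-1$ more steps with probability at least $1/2$. Therefore, except with probability at most
$$
(1-h^{-2}/8)^{h^3/2}\le e^{-h/16},
$$
some state is visited at least $h/2$ times by time $s$.

On this event $\operatorname{err}(m)\ge1$ for $s\le m\le hs/4$. For $m<s$ some state is unvisited, so the same inequality holds. □
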